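# A Short Analysis of Adaptive Reward-Free Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** RF-UCRL is an algorithm for reward-free exploration due to Kaufmann et al. (2021), who analyze it with a time-uniform Kullback–Leibler inequality and a comparison between visit counts and pseudo-counts. We give a proof of their main theorem that needs neither. The only outside result used is the Azuma–Hoeffding inequality, which enters through a single union bound. The algorithm and its threshold are unchanged, and the bound is slightly stronger: with probability $1-\delta$, RF-UCRL stops after $O\big((SAH^4/\varepsilon^2)(\log(SAH/\delta)+S\log(4H/\varepsilon))\big)$ episodes and yields an $\varepsilon$-optimal policy for every reward function.

## 1. Introduction

An agent that will be told its task later has to explore its environment in a way that serves every task. We model the environment as an episodic Markov decision process (MDP) with a set $\mathcal S$ of $S\ge2$ states, a set $\mathcal A$ of $A\ge2$ actions, horizon $H$, discount $\gamma\in(0,1]$ and unknown transitions $p_h(\cdot|s,a)$. A reward function is any family of numbers $r_h(s,a)\in[0,1]$. The value of a policy $\pi=(\pi_1,\dots,\pi_H)$ is

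$$V_h^\pi(s;r)=\mathbb E^\pi\Big[\sum_{\ell=h}^H\gamma^{\ell-h}r_\ell(s_\ell,a_\ell)\,\Big|\,s_h=s\Big],\qquad V^\pi_{H+1}=0,$$

and $V^\star$ denotes the optimal value.

In *reward-free exploration* (Jin et al., 2020), the agent collects episodes without seeing any reward, and must then return a near-optimal policy for every $r$. Building on Fiechter (1994), Kaufmann et al. (2021) proposed the RF-UCRL algorithm and proved that it solves this problem in about $(SAH^4/\varepsilon^2)(\log(1/\delta)+S)$ episodes. Their proof imports a deviation inequality for the KL divergence (Jonsson et al., 2020), a deviation inequality for visit counts (Dann et al., 2017), and a summation lemma (Jaksch et al., 2010).

In this paper we prove the same theorem without these tools. The proof rests on three observations.

1. **The confidence radii have a factor 2 to spare.** Values are nonnegative, so the radii need only bound the total variation distance, which is half the $\ell_1$ distance. This multiplies the exponent in Hoeffding's inequality by 4, and a plain union bound then covers all sample sizes.
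2. **The radii form a reward function.** Until it stops, RF-UCRL earns a definite expected amount of this reward in each episode.
3. **Round-robin sampling earns the most.** No sequence of $SAm$ episodes earns more than one would by visiting each state-action pair $m$ times at each step.

**Other analyses of reward-free RL.** The second observation is not new. Wang et al. (2020) use exploration bonuses as rewards in linear MDPs and sum them along the observed trajectories with Azuma's inequality, as in regret proofs (Jaksch et al., 2010; Azar et al., 2017). Theirs is the closest earlier argument to ours. Liu et al. (2021) study a related tabular algorithm for finitely many reward functions. Ménard et al. (2021) reduce $H^4$ to $H^3$ with different bonuses and a variance analysis, and Ridel and Cohen (2026) show that $H^3$ is optimal. These upper bounds concern other algorithms, so they do not imply the theorem on RF-UCRL.

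**Outline.** Section 2 states the problem. Section 3 recalls RF-UCRL and bounds its index from both sides. Section 4 proves the theorem, with the union bound given in Appendix A. Section 5 compares the proof with earlier ones.

## 2. The PAC Reward-Free Exploration Problem

As in the original definition of RF-UCRL, every episode starts from the same state $s_1$. In episode $t$, the agent chooses a policy $\pi^t$ based on the past and observes a trajectory $(s_1^t,a_1^t,\dots,s_H^t,a_H^t,s_{H+1}^t)$. It stops after a random number $\tau$ of episodes. Given a reward function $r$, it then returns a policy $\hat\pi_r$ that is optimal for $r$ under the empirical transitions.

**Definition 1 (PAC algorithm).** An algorithm is $(\varepsilon,\delta)$-PAC if, with probability at least $1-\delta$, it stops and

$$V_1^\star(s_1;r)-V_1^{\hat\pi_r}(s_1;r)\le\varepsilon\quad\text{for all reward functions } r.$$

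## 3. Reward-Free UCRL

**Notation.** Let $\sigma_h=\sum_{i=0}^{h-1}\gamma^i$ and $\sigma=\sigma_H$, so that $1\le\sigma\le H$. Let $n_h^t(s,a)$ count the visits to $(s,a)$ at step $h$ during the first $t$ episodes. Let $\hat p_h^t(\cdot|s,a)$ be the empirical law of the state following these visits, taken uniform if there are none. Values under $\hat p^t$ are denoted by $\hat V_h^{t,\pi}$. We write $p_hf(s,a)=\sum_{s'}p_h(s'|s,a)f(s')$, and likewise for $\hat p_h^t$.

Fix $\delta\in(0,1)$, and put $L=\log(2SAH/\delta)$ and $d=S-1$. The threshold of Kaufmann et al. and the associated radius are

$$\beta(n)=L+d\log\big(e(1+n/d)\big),\qquad w(n)=\min\Big\{1,\sqrt{2\beta(n)/n}\Big\},\qquad w(0)=1.$$

On $[0,\infty)$ the function $\beta$ is increasing, concave and at least $1$. Hence $\beta(n)/n$ and $w(n)$ are nonincreasing. We set

$$w_h^t(s,a)=w\big(n_h^t(s,a)\big).$$

These numbers lie in $[0,1]$, so $w^t$ is a reward function.

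**Error upper bounds.** Starting from $U_{H+1}^t=0$, RF-UCRL computes

$$\bar E_h^t(s,a)=\min\Big\{\gamma\sigma_{H-h},\ \gamma\sigma_{H-h}\,w_h^t(s,a)+\gamma\,\hat p_h^tU_{h+1}^t(s,a)\Big\},\qquad U_h^t(s)=\max_a\bar E_h^t(s,a).\tag{1}$$

The original definition has $\sqrt{2\beta(n)/n}$ in place of $w(n)$. The two definitions agree, because whenever this square root is at least $1$, both minima equal $\gamma\sigma_{H-h}$.

**Sampling rule and stopping rule.** The algorithm is given by

- the **sampling rule** $\pi_h^{t+1}(s)\in\arg\max_a\bar E_h^t(s,a)$, with ties broken arbitrarily;
- the **stopping rule** $\tau=\inf\{t\ge0:U_1^t(s_1)\le\varepsilon/2\}$.

For the analysis, we let the sampling rule continue after $\tau$. We work on the event

$$\mathcal E=\Big\{p_h(B|s,a)-\hat p_h^t(B|s,a)\le w_h^t(s,a)\ \text{ for all } t,h,s,a\text{ and all } B\subseteq\mathcal S\Big\}.$$

On $\mathcal E$, every function $f:\mathcal S\to[0,c]$ satisfies

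$$\big|(\hat p_h^t-p_h)f(s,a)\big|\le c\,w_h^t(s,a).\tag{2}$$

To see this, let $B$ be the set of states where $p_h(\cdot|s,a)>\hat p_h^t(\cdot|s,a)$. Then $(p_h-\hat p_h^t)f\le c\,(p_h-\hat p_h^t)\mathbf 1_B\le c\,w_h^t$ at $(s,a)$. Replacing $f$ by $c-f$ gives the other sign.

The next lemma places the index $U^t$ between the estimation error and the value of the next policy for the reward $w^t$.

**Lemma 2.** On $\mathcal E$, for all $t,h,s$, all policies $\pi$ and all reward functions $r$,

$$\big|\hat V_h^{t,\pi}(s;r)-V_h^\pi(s;r)\big|\ \le\ U_h^t(s)\ \le\ 2\sigma\,V_h^{\pi^{t+1}}(s;w^t).$$

**Proof.** Write $V_h=V_h^\pi(\cdot;r)$, $\hat V_h=\hat V_h^{t,\pi}(\cdot;r)$ and $W_h=V_h^{\pi^{t+1}}(\cdot;w^t)$, and drop the superscript $t$. All three terms vanish at step $H+1$. Assume the claim at step $h+1$. The functions $V_{h+1}$, $\hat V_{h+1}$ and $U_{h+1}$ take values in $[0,\sigma_{H-h}]$, so (2) applies to them with $c=\sigma_{H-h}$.

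At the pair $(s,\pi_h(s))$, the Bellman equations give

$$\hat V_h(s)-V_h(s)=\gamma\big(\hat p_h\hat V_{h+1}-p_hV_{h+1}\big)=\gamma(\hat p_h-p_h)V_{h+1}+\gamma\hat p_h(\hat V_{h+1}-V_{h+1}).$$

In absolute value, the middle expression is at most $\gamma\sigma_{H-h}$, and the last is at most $\gamma\sigma_{H-h}w_h+\gamma\hat p_hU_{h+1}$. By (1), $|\hat V_h(s)-V_h(s)|\le\bar E_h(s,\pi_h(s))\le U_h(s)$.

At the pair $(s,\pi_h^{t+1}(s))$, applying (1), (2) and the induction hypothesis in turn gives

$$U_h(s)\le\sigma w_h+\gamma\hat p_hU_{h+1}\le2\sigma w_h+\gamma p_hU_{h+1}\le2\sigma\big(w_h+\gamma p_hW_{h+1}\big)=2\sigma W_h(s).\qquad\blacksquare$$

## 4. Theoretical Guarantees for RF-UCRL

### 4.1 Correctness and Sample Complexity

The left inequality of Lemma 2 gives correctness.

**Lemma 3 (correctness).** On $\mathcal E\cap\{\tau<\infty\}$, we have $V_1^\star(s_1;r)-V_1^{\hat\pi_r}(s_1;r)\le\varepsilon$ for every $r$.

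**Proof.** At time $\tau$, the true and empirical values at $s_1$ of any policy differ by at most $U_1^\tau(s_1)\le\varepsilon/2$. Let $\pi^\star$ be optimal for $r$. Evaluating at $(s_1;r)$,

$$V_1^{\hat\pi_r}\ge\hat V_1^{\tau,\hat\pi_r}-\varepsilon/2\ge\hat V_1^{\tau,\pi^\star}-\varepsilon/2\ge V_1^\star-\varepsilon.\qquad\blacksquare$$

If $\varepsilon>2\sigma$, then $\tau=0$ and every policy is $\varepsilon$-optimal. The theorem covers all other values of $\varepsilon$.

**Theorem 4.** Let $\delta\in(0,1)$, $0<\varepsilon\le2\sigma_H$ and $K=576\,\sigma_H^4/\varepsilon^2$. RF-UCRL with threshold $\beta$ is $(\varepsilon,\delta)$-PAC, and with probability at least $1-\delta$,

$$\tau\le KSA\Big[\log\frac{2SAH}{\delta}+(S-1)\log K+(S-1)\Big].\tag{3}$$

The main theorem of Kaufmann et al. (2021, Section 4.1) is the same statement with the bound

$$\tau\le M\Big[L+2d\log\Big(M\big(L+d(\sqrt e+\sqrt{e/d}\,)\big)\Big)+d\Big],\qquad M=\frac{144(1+\sqrt2)^2\sigma_H^4SA}{\varepsilon^2}.\tag{4}$$

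Since $(1+\sqrt2)^2>4$, we have $M\ge KSA$. The argument of the logarithm in (4) is at least $K$, and $K\ge144$. So (3) implies (4) term by term. It also removes $S$, $A$ and $\delta$ from the logarithm that multiplies $S-1$.

### 4.2 Proof of Theorem 4

Let $X_t$ be the return of episode $t$ for the reward function $w^{t-1}$, scaled to lie in $[0,1]$:

$$X_t=\frac1\sigma\sum_{h=1}^H\gamma^{h-1}\,w\big(n_h^{t-1}(s_h^t,a_h^t)\big).$$

Let $\mathcal F_t$ be generated by the first $t$ episodes and the policies $\pi^1,\dots,\pi^{t+1}$. By the definition of the value function,

$$\mu_t:=\mathbb E[X_t\mid\mathcal F_{t-1}]=\frac1\sigma V_1^{\pi^t}(s_1;w^{t-1}).$$

Define

$$\mathcal E^{\rm ret}=\Big\{\frac1T\sum_{t=1}^T(\mu_t-X_t)\le w(T)\ \text{ for all } T\ge1\Big\}.$$

By Lemma 5 in Appendix A, the event $\mathcal E\cap\mathcal E^{\rm ret}$ has probability at least $1-\delta$. We show that (3) holds at every outcome in this event. In particular $\tau$ is finite there, and the PAC property follows from Lemma 3.

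**The total return.** Fix an integer $m\ge1$ and let $T=SAm$. At a given step $h$, consider the $T$ integers $n_h^{t-1}(s_h^t,a_h^t)$, $1\le t\le T$. The count of a pair increases with each visit, so each value occurs at most $SA$ times. As $w$ is nonincreasing, the sum of their radii is at most $SA\sum_{n=0}^{m-1}w(n)$. Averaging over $h$ with the weights $\gamma^{h-1}/\sigma$, we get

$$\frac1T\sum_{t=1}^TX_t\le\frac1m\sum_{n=0}^{m-1}w(n)\le\frac{\sqrt{2\beta(m)}}m\Big(1+\sum_{n=1}^m\frac1{\sqrt n}\Big)\le2\sqrt{\frac{2\beta(m)}m},$$

where the last step uses $\sum_{n=1}^mn^{-1/2}\le2\sqrt m-1$.

**The index becomes small.** The right inequality of Lemma 2 says that $U_1^{t-1}(s_1)\le2\sigma^2\mu_t$. Using $\mathcal E^{\rm ret}$ and $w(T)\le w(m)$,

$$\min_{0\le t<SAm}U_1^t(s_1)\le\frac{2\sigma^2}T\sum_{t=1}^T\mu_t\le2\sigma^2\Big(\frac1T\sum_{t=1}^TX_t+w(T)\Big)\le6\sigma^2\sqrt{\frac{2\beta(m)}m}.\tag{5}$$

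**Choice of $m$.** Take $m=\lfloor K(L+d\log K+d)\rfloor$. Since $K\ge2$ and $d\ge1$, we have $m\ge K(L+d\log K)+d$. The inequality $\log(ey)\le y$ at $y=(1+m/d)/K$ then gives

$$\beta(m)\le L+d\log K+\frac{d+m}K\le\frac{2m}K.$$

The right side of (5) is therefore at most $12\sigma^2/\sqrt K=\varepsilon/2$. Hence $\tau<SAm$, which proves (3). $\blacksquare$

## 5. This Proof versus Earlier Analyses

**What is removed.** The table lists the tools used at each stage.

| Stage | Kaufmann et al. (2021) | This paper |
|---|---|---|
| Transition estimates | Time-uniform KL inequality, then Pinsker's inequality | Azuma–Hoeffding and a union bound |
| Expected versus observed visits | Pseudo-counts, a second deviation inequality, and a lemma comparing the radii at counts and at pseudo-counts | One more sequence in the same union bound |
| Sum of the radii | Occupancy measures, a summation lemma, and Cauchy–Schwarz | Each count occurs at most $SA$ times |
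| Final bound | An inversion lemma for an implicit inequality in $\tau$ | Substitution of one value of $m$ |

The KL event reappears in Ménard et al. (2021), and both deviation inequalities reappear in Tirinzoni et al. (2022). The argument of Wang et al. (2020) uses no pseudo-counts, but it treats an algorithm that runs for a preset number of episodes, with bonuses that can be enlarged to suit the proof.

For RF-UCRL the threshold is prescribed and the stopping time is random, which is why the spare factor 2 matters. If $w(n)$ were used as an $\ell_1$ radius, Hoeffding's inequality would give failure probabilities $e^{-\beta(n)}$, whose sum diverges when $S=2$. Used as a total variation radius, it gives $e^{-4\beta(n)}$. This observation and the round-robin count are what we add to the earlier arguments. The count also accounts for the smaller logarithm in (3), since it evaluates $\beta$ at $T/(SA)$ rather than at $T$.

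**What is borrowed.** The left inequality of Lemma 2 and Lemma 3 reproduce the correctness argument of Kaufmann et al., which draws on Fiechter (1994) and Jin et al. (2020). The right inequality is their step-to-step recursion for the index, written with bonuses as rewards in the manner of Wang et al. (2020). The union bound over subsets of states is classical (Weissman et al., 2003). The round-robin count is a form of the pigeonhole argument of regret analyses, and bounding a logarithm by its tangent is standard.

## 6. Conclusion

The guarantee for RF-UCRL follows from one union bound, one backward induction and one counting argument, with a smaller constant and a smaller logarithmic factor than in its original form. We have treated only the main theorem of Kaufmann et al. Their separate results on BPI-UCRL and on the variant of RF-UCRL for stationary transitions are not reproved here.

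## Appendix A. High Probability Events

We use the Azuma–Hoeffding inequality in the following form (Cesa-Bianchi and Lugosi, 2006, Lemma A.7). Let $(Z_i)_{i\ge1}$ be $[0,1]$-valued and adapted to a filtration $(\mathcal G_i)_{i\ge0}$. Then for each fixed $n\ge1$ and $u>0$,

$$D_n=\frac1n\sum_{i=1}^n\big(\mathbb E[Z_i\mid\mathcal G_{i-1}]-Z_i\big)\quad\text{satisfies}\quad\mathbb P(D_n>u)\le e^{-2nu^2}.$$

**Lemma 5.** $\mathbb P(\mathcal E\cap\mathcal E^{\rm ret})\ge1-\delta$.

**Proof.** Let $N=2^SSAH$. Since $2e^d\ge2^S$ and $(1+n/d)^d\ge1+n$, we have $e^{\beta(n)}\ge N(n+1)/\delta$.

Call a sequence $(Z_i)$ as above *bad* if $D_n>w(n)$ for some $n\ge1$. As $D_n\le1$, this forces $D_n>\sqrt{2\beta(n)/n}$. A given sequence is therefore bad with probability at most

$$\sum_{n\ge1}e^{-4\beta(n)}\le\Big(\frac\delta N\Big)^4\sum_{n\ge1}\frac1{(n+1)^4}\le\frac\delta N.$$

Independently for each $(h,s,a)$, draw in advance an i.i.d. sequence $Y_1,Y_2,\dots$ with law $p_h(\cdot|s,a)$, and let the $i$-th visit to $(s,a)$ at step $h$ lead to $Y_i$. This standard construction (see Lattimore and Szepesvári, 2020, Section 4.6, for bandits) leaves the law of the episodes unchanged. When $n_h^t(s,a)=n\ge1$, it makes $\hat p_h^t(\cdot|s,a)$ the empirical law of $Y_1,\dots,Y_n$.

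Now consider the following sequences:

- $(\mathbf 1\{Y_i\in B\})_{i\ge1}$ with its own filtration, for each $(h,s,a)$ and each nonempty $B\subseteq\mathcal S$;
- $(X_t)_{t\ge1}$ with the filtration $(\mathcal F_t)$.

There are $(2^S-1)SAH+1\le N$ of them, so with probability at least $1-\delta$ none is bad. In that case the last sequence gives $\mathcal E^{\rm ret}$. The others give $\mathcal E$, whose inequalities are trivial when $B$ is empty or $n_h^t(s,a)=0$. $\blacksquare$
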